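# Unbiased Monte Carlo with a Fixed or Light-Tailed Query Budget Can Be Exponentially Harder than Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted flows, perfect simulation and coupled chains all aim to remove the bias of Markov chain Monte Carlo. We show that, in the query model, this cannot always be done within a predictable polynomial budget, even when a Markov chain mixes rapidly and the normalizing constant is known. We consider normalized densities on a cube in $\mathbb R^d$, not necessarily log-concave, with polynomial smoothness and log-Sobolev constants. They can be sampled to accuracy $\varepsilon$ with $\mathrm{poly}(d,\log(1/\varepsilon))$ evaluations. Nevertheless, every unbiased estimator of bounded integrals for this class with a fixed number of queries has worst-case cost or variance exponential in $d$, even if it may integrate along lines. The bound extends to random costs with exponential tails, and to perfect samplers that may report failure. For random walks on $N$-vertex graphs with spectral gap $\gamma$ we find the precise obstruction. Over a wide range of $T$, a perfect sampler with mean cost $T$ must, on some graph, make order $\sqrt{N/T}$ queries with probability $e^{-O(\gamma T)}$, and this exponent is optimal. This answers a question of Göbel, Liu, Manurangsi and Pappik negatively for black-box reductions.

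**Keywords:** Unbiased estimation; Perfect simulation; Query complexity; Log-Sobolev inequality

## 1 Introduction

Let $\mu$ be a probability measure with density $f$ on a compact set $K\subset\mathbb R^d$, and suppose we want to sample from $\mu$ or estimate $\int\varphi\,d\mu$. Brown and Rosenthal [2025] propose to replace a Markov chain by a discretization of the flow of Dacorogna and Moser [1990]. Their method needs the normalizing constant of $f$ and its integrals along lines. In return, the number of iterations is fixed in advance and independent runs can be averaged in parallel. Averaging does not reduce bias, so the full benefit of such a method is obtained only when each run is unbiased.

This raises a basic question. Given the normalizing constant and line integrals, can we obtain exact samples, or at least unbiased estimates, in a fixed polynomial number of steps whenever Markov chain Monte Carlo is efficient?

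There are reasons to hope so. A normalized log-concave density on the line with known mode can be sampled exactly in constant time [Devroye, 2026]. Feng et al. [2022] express the belief that efficient approximate sampling should always come with efficient perfect sampling. Göbel et al. [2024] prove this for every rapidly mixing finite chain, with efficiency measured by expected time. Their sampler runs the chain but, with tiny probability, solves the problem by exhaustive computation. They ask whether a conversion is possible under the stricter definition of Jerrum et al. [1986], where every run takes polynomial time and failure may be reported.

We answer both questions negatively in the query model, by showing that a rare and exponentially long computation is unavoidable. For normalized densities with polynomial smoothness and log-Sobolev constants, a perfect sampler with mean cost $M$, where $d\le M\le e^{cd}$, makes more than $e^{cd}$ queries with probability at least $e^{-CM}$ on some target. A similar bound holds for arbitrary unbiased estimators under moment conditions. Hence no polynomial guarantee for this class is possible for importance sampling with a fixed budget [Neal, 2001] or for interruptible perfect simulation [Fill, 1998]. The same is true of coupling from the past [Propp and Wilson, 1996] and coupled-chain estimators [Glynn and Rhee, 2014, Jacob et al., 2020] whose costs have geometric tails.

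The idea is to hide a function $\chi$ of mean zero in an expander graph, so that its correlation across certain edges is a parameter $\theta$. An algorithm that has found no cycle among these edges has bias $\mathbb E\,\theta^{D}$ against $\chi$, where $D$ is the depth of its output. Such a power series cannot be extremely small on an interval of $\theta$. Cycles can cancel it, but they are expensive to find.

Classical work on exact sampling from an unknown chain does not assume a mixing bound [Asmussen et al., 1992, Lovász and Winkler, 1995]. Lower bounds for approximate sampling under a log-Sobolev inequality, such as that of Zhou and Suzuki [2026], are polynomial in the condition number. Our proof borrows several ideas:

- The difficulty of finding cycles underlies the testing lower bounds of Goldreich and Ron [2002].
- Our graphs are built from two-lifts [Bilu and Linial, 2006], with planted signs as in Abbe et al. [2014].
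- Treating the output law as a polynomial follows Beals et al. [2001]. Related uses of analyticity appear in Borwein et al. [1999] and Nacu and Peres [2005].
- Embedding a graph in $\mathbb R^d$ through a code is familiar from fixed point lower bounds [Rubinstein, 2016].

Our results count queries and do not separate complexity classes. The hard targets are not log-concave, and we make no attempt to optimize constants.

Section 2 proves the lower bound for random walks and shows that its exponent is optimal. Section 3 transfers it to densities and to general estimators. Section 4 gives the consequences for flows and interruptible samplers, and Section 5 lists what remains open.

## 2 Monte Carlo with rapidly mixing random walks

Write $[n]=\{1,\dots,n\}$ and $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Algorithms are randomized and adaptive, computation is free, and $\tau$ is the number of queries.

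Let $\mathcal G(N,\gamma)$ be the following class of $6$-regular multigraphs. The vertex set is an $N$-element subset of the set of *names* $[N^2]$ and contains the *root* $1$. Each vertex has a list of six neighbors, and $w$ occurs in the list of $v$ as often as $v$ occurs in the list of $w$. The random walk has spectral gap at least $\gamma$, meaning that the uniform measure $\mu$ on the vertices satisfies

$$\operatorname{Var}_\mu(u)\le\frac{\mathcal E(u)}{\gamma},\qquad \mathcal E(u)=\frac1{12N}\sum_v\sum_{w\sim v}(u(v)-u(w))^2 \tag{1}$$

for all $u$. A query submits a name and receives its list of neighbors, or the answer that it is not a vertex. The algorithm knows $N$ and $\gamma$, so it can evaluate both the transition probabilities and the normalized target.

A *weighted sampler* returns a real number $W$ and a name $X$. Its *bias* is

$$\sup_{|\varphi|\le1}\Big|\mathbb E[W\varphi(X)]-\int\varphi\,d\mu\Big|.$$

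A *perfect sampler* has $W=1$ and bias zero.

**Theorem 1.** *There are absolute constants $\gamma_0,c,C>0$ with the following property. Let $N\ge4$ be a power of two, $0<\gamma\le\gamma_0$, $V\ge1$ and $T\ge\gamma^{-1}\log N$, and assume*

$$t:=c\sqrt{N/(V^7T)}\ \ge 1 .$$

*Suppose a weighted sampler satisfies $\mathbb E\tau\le T$ and $\|W\|_{3/2}\le V$ on every graph in $\mathcal G(N,\gamma)$. Then on some graph in this class*

$$\max\{\text{bias},\ \mathbb P(\tau>t)\}\ \ge\ \exp(-CV^4\gamma T).$$

*Proof.* Put $\gamma_0=1/C_0$ and $b=C_0\gamma\le1$, where $C_0\ge1$ is an absolute constant fixed in Step 1. Put

$$\varepsilon=\exp(-C_1V^4\gamma T),$$

where $C_1$ is a large absolute constant fixed in Step 5. Since $\gamma T\ge1$, we may assume $\varepsilon\le1/(100V)$. Suppose, for a contradiction, that the bias and $\mathbb P(\tau>t)$ are both at most $\varepsilon^6$ throughout the class.

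Let $r$ be the least power of two with $Ne^{-rb/32}\le\varepsilon^8$, and let $n=N/(2r)$. Then $r\le C_2V^4T$, where $C_2$ depends only on $C_1$, and so

$$t^2/n\le 2C_2c^2V^{-3}. \tag{2}$$

We choose $c$ last and sufficiently small. As $t\ge1$, the number $n$ is then an integer with $n\ge4t$.

**Step 1: a random graph with a hidden function.** Fix a $4$-regular multigraph $H$ on $[r]$ whose spectral gap is at least an absolute constant [Hoory et al., 2006]. Draw independent uniform permutations $\rho_1,\dots,\rho_r$ of $[n]$ and independent uniform signs $\sigma_1,\dots,\sigma_n$. The *base edge* $e=(v,i)$ joins $v$ to $\rho_i(v)$. Write $\sigma_e=\sigma_v\sigma_{\rho_i(v)}$. Given these variables and $\theta\in[0,1]$, draw independent signs $y_e$ with

$$\mathbb P_\theta(y_e=y)=\tfrac12(1+\theta y\sigma_e).$$

The graph $G$ has vertices $(v,a,i)\in[n]\times\{\pm1\}\times[r]$. A *horizontal* edge joins $(v,a,i)$ to $(\rho_i(v),ay_{(v,i)},i)$, and *vertical* edges join $(v,a,i)$ to $(v,a,j)$ for $j\sim i$ in $H$. The vertex $(1,+1,1)$ is named $1$, and the others are named by an independent uniform injection into $[N^2]\setminus\{1\}$. Define

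$$\chi(v,a,i)=a\,\sigma_1\sigma_v,$$

and put $\chi=0$ on unused names. Always $\int\chi\,d\mu=0$.

We claim that

$$\mathbb P_\theta\big(G\notin\mathcal G(N,\gamma)\big)\le\varepsilon^8\qquad(0\le\theta\le e^{-b}). \tag{3}$$

Condition on $\sigma$, and let $P_i$ be the matrix of the permutation $(v,a)\mapsto(\rho_i(v),ay_{(v,i)})$. These matrices are independent. The mean $\mathbb EP_i$ has eigenvalue $1$ on constants, eigenvalue $\theta$ on the function $a\sigma_v$, and vanishes on the orthogonal complement of both. Thus $L_i=I-(P_i+P_i^{\mathsf T})/2$ satisfies $0\preceq L_i\preceq2I$, and $\mathbb EL_i\succeq(b/2)I$ on functions of mean zero.

The matrix Chernoff inequality [Tropp, 2012, Theorem 1.1] states that a sum $S$ of independent positive semidefinite $m\times m$ matrices of norm at most $2$ satisfies

$$\mathbb P\big(\lambda_{\min}(S)\le\tfrac12\lambda_{\min}(\mathbb ES)\big)\le m\,e^{-\lambda_{\min}(\mathbb ES)/16}.$$

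So, except with probability $Ne^{-rb/32}\le\varepsilon^8$, we have $r^{-1}\sum_iL_i\succeq(b/4)I$ on functions of mean zero.

Suppose this holds. Let $u$ have mean zero on $G$, let $u_i$ be its restriction to layer $i$, and let $\bar u=r^{-1}\sum_iu_i$. We use norms and inner products for the uniform probability measures. The gap of $H$ gives $\|u-\bar u\|^2\le C\mathcal E(u)$, and

$$\frac b4\|\bar u\|^2\le\frac1r\sum_i\langle\bar u,L_i\bar u\rangle\le\frac2r\sum_i\langle u_i,L_iu_i\rangle+4\|u-\bar u\|^2\le C\mathcal E(u).$$

Hence the gap of $G$ is at least $b/C_0$ for an absolute constant $C_0$. This proves (3).

**Step 2: truncation.** Stop the sampler if it attempts more than $t$ queries. Put $\widehat W=W$ if it has returned, $X$ is a vertex, and $|W|\le\varepsilon^{-5}$. Otherwise put $\widehat W=0$. This is defined also for graphs outside the class. Inside the class, the Hölder and Markov inequalities give

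$$\mathbb E\big[|W|\,1_{\tau>t}\big]\le V\varepsilon^2\le\varepsilon,\qquad \mathbb E\big[|W|\,1_{|W|>\varepsilon^{-5}}\big]\le V^{3/2}\varepsilon^{5/2}\le\varepsilon .$$

Define $B(\theta)=\mathbb E_\theta[\widehat W\chi(X)]$, averaging over both the instance and the sampler. Conditionally on $(G,\sigma)$, apply the bias bound to $\chi$ and to the indicator of the vertex set. By (3), graphs outside the class contribute an error of at most $(\varepsilon^{-5}+1)\varepsilon^8\le\varepsilon$. Therefore

$$|B(\theta)|\le4\varepsilon\quad(0\le\theta\le e^{-b}),\qquad |\mathbb E_0\widehat W-1|\le4\varepsilon . \tag{4}$$

Also $\mathbb E_0|\widehat W|^{3/2}\le V^{3/2}+\varepsilon^{1/2}$, so $\|\widehat W\|_{3/2}\le2V$ under $\mathbb P_0$.

**Step 3: $B$ is a polynomial.** Say that a query at $(v,a,i)$ *exposes* the base edges $(v,i)$ and $(\rho_i^{-1}(v),i)$. Let $F$ be the set of edges exposed in the truncated run. Given the permutations, the names and the internal randomness, the run is a decision tree that reads only the signs $y_e$ with $e\in F$. Consequently

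$$B(\theta)=\mathbb E_0\Big[\widehat W\chi(X)\prod_{e\in F}(1+\theta y_e\sigma_e)\Big].$$

Under $\mathbb P_0$, the signs $\sigma$ are independent of everything else. Expand the product and average over them. If $X$ names $(v,a,i)$, this gives

$$B(\theta)=\mathbb E_0[\widehat W\,\Psi(\theta)],\qquad \Psi(\theta)=a\sum_{J}\theta^{|J|}\prod_{e\in J}y_e . \tag{5}$$

The sum runs over subsets $J\subset F$ whose set of odd-degree vertices is $\{1\}\triangle\{v\}$. Formula (5) extends $B$ to a polynomial on $\mathbb C$.

Let $k$ be the dimension of the cycle space of $F$ over $\mathbb F_2$. The sum has either $0$ or $2^k$ terms, so

$$|\Psi(\theta)|\le2^k\qquad(|\theta|\le1). \tag{6}$$

Call a queried or returned name a *lucky guess* if it is a vertex other than the root and has not appeared in an earlier answer. Let $A$ be the event that $k\ge1$ or that a lucky guess occurs.

Suppose $A$ fails and $\widehat W\ne0$. Then $X$ is joined to the root by a walk whose horizontal edges all lie over $F$. The base edges used an odd number of times by this walk form the unique set $J$ in (5), and $a=\prod_{e\in J}y_e$. Thus

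$$\Psi(\theta)=\theta^{D}\quad\text{for an integer }0\le D\le2\tau. \tag{7}$$

**Step 4: cycles and lucky guesses are rare.** Under $\mathbb P_0$, condition on the names, the signs $y$ and the internal randomness, and reveal the permutations as edges are exposed. There are at most $2t$ exposures. In each, the new endpoint is uniform among at least $n-2t$ values. It can increase $k$, by one, only if it is among the at most $3t$ base vertices already touched, including the current one. This has conditional probability at most $6t/n$. Hence

$$\mathbb E_0\,8^k\le(1+42t/n)^{2t}\le e^{84t^2/n}.$$

For lucky guesses, condition instead on the unnamed graph and reveal the names as needed. At most $7t+1$ names are seen, so a fresh name is a vertex with conditional probability at most $N/(N^2-7t-1)\le2/N$. There are at most $t+1$ attempts. By (2), with $c$ small enough,

$$\mathbb E_0[8^k1_A]\le\tfrac87\big(e^{84t^2/n}-1\big)+\frac{2(t+1)}N\le(40V)^{-3}. \tag{8}$$

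Hölder's inequality with (6) and (8) now gives

$$|B(\theta)|\le3V\qquad(|\theta|\le1). \tag{9}$$

Let $z_1=10^{-4}/(V^3T)$ and $0\le z\le z_1$. By (3), $\mathbb E_0\min(1,2z\tau)\le2z_1T+\varepsilon^8$. Using (7) outside $A$ and (6) on $A$,

$$\begin{aligned}|B(e^{-z})-\mathbb E_0\widehat W|&\le\mathbb E_0\big[|\widehat W|\min(1,2z\tau)\big]+\mathbb E_0\big[|\widehat W|\,2^{k+1}1_A\big]\\&\le2V(2z_1T+\varepsilon^8)^{1/3}+\tfrac1{10}\le\tfrac14 .\end{aligned}$$

Together with (4), this shows

$$|B(e^{-z})|\ge\tfrac12\qquad(0\le z\le z_1). \tag{10}$$

**Step 5: the three lines theorem.** Consider $\Phi(w)=B(e^{-b\sin w})$ on the strip $0\le\operatorname{Re}w\le\pi/2$. There $\operatorname{Re}\sin w\ge0$, so $|\Phi|\le3V$ by (9). On the line $\operatorname{Re}w=\pi/2$, the number $\sin w$ is real and at least $1$, so $|\Phi|\le4\varepsilon$ by (4).

Take $w_1=\min(z_1/b,\pi/2)$, so that $0\le b\sin w_1\le z_1$. Hadamard's three lines theorem and (10) give

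$$\tfrac12\le|\Phi(w_1)|\le3V(4\varepsilon)^{2w_1/\pi}.$$

It follows that

$$\log\frac1{4\varepsilon}\le\max\Big(1,\frac{\pi b}{2z_1}\Big)\log(6V)\le C_3V^4\gamma T,$$

where $C_3$ does not depend on $C_1$. Taking $C_1>C_3+\log4$ is a contradiction. □

For perfect samplers, the exponent $\gamma T$ is attained by the construction of Göbel et al. [2024], which we recall. Take a lazy reversible chain with gap $\lambda$, stationary law $\mu$ and smallest stationary mass $\mu_*$. Its law $q$ after $k$ steps from a fixed state satisfies $q\le(1+\delta)\mu$ whenever $\delta\ge e^{-\lambda k}/\mu_*$ [Levin and Peres, 2017, Section 12.2]. Therefore

$$\mu=\frac1{1+\delta}\,q+\frac\delta{1+\delta}\cdot\frac{(1+\delta)\mu-q}{\delta} \tag{11}$$

is a mixture of two probability measures. The first is sampled by running the chain, and the second by reading the whole instance.

**Proposition 2.** *If $N\ge4$, $0<\gamma\le1$ and $T\ge C\gamma^{-1}\log N$, then $\mathcal G(N,\gamma)$ has a perfect sampler with $\mathbb E\tau\le T$ and $\mathbb P(\tau>T)\le e^{-c\gamma T}$.*

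*Proof.* Use (11) for the lazy walk, with $k=\lfloor T/2\rfloor$ and $\delta=Ne^{-\gamma k/2}$. The graph is connected and can be read with $N$ queries. Thus $\mathbb P(\tau>T)\le\delta\le e^{-c\gamma T}$ and $\mathbb E\tau\le T/2+N\delta\le T$. □

## 3 Monte Carlo with normalized log-Sobolev densities

Let $K=[-d,d]^d$. Let $\mathcal F_d$ be the class of positive $C^2$ functions $f$ on $K$ such that $\int_Kf=1$,

$$\|\nabla\log f\|\le d^2,\qquad\|\nabla^2\log f\|_{\mathrm{op}}\le d^2,$$

and the measure $\mu$ with density $f$ satisfies the log-Sobolev inequality

$$\operatorname{Ent}_\mu(u^2):=\int u^2\log\frac{u^2}{\int u^2d\mu}\,d\mu\le d^3\int\|\nabla u\|^2d\mu$$

for all Lipschitz $u$.

We allow a strong oracle. A query specifies a line in $\mathbb R^d$ and receives the restriction of $f$ to the points of $K$ within distance $1$ of that line. If there is an integrand $\varphi$, its restriction is returned too. One query thus supplies values, derivatives and integrals along the line.

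**Theorem 3.** *There are absolute constants $c,C>0$ such that the following hold for all sufficiently large $d$ and all $M$ with $d\le M\le e^{cd}$.*

*(a) Suppose that, for every $f\in\mathcal F_d$ and every continuous $\varphi:K\to[-1,1]$, an algorithm returns a number $Y$ with*

$$\mathbb EY=\int\varphi\,d\mu,\qquad\|Y\|_2\le M,\qquad\|\tau\|_6\le M.$$

*Then $\mathbb P(\tau>e^{cd})\ge\exp(-CM^9)$ for some such $f$ and $\varphi$.*

*(b) Suppose that, for every $f\in\mathcal F_d$, an algorithm returns a point $X\in K$ with $\mathbb E\tau\le M$. Then for some $f\in\mathcal F_d$,*

$$\max\big\{\|\operatorname{Law}(X)-\mu\|_{\mathrm{TV}},\ \mathbb P(\tau>e^{cd})\big\}\ge e^{-CM}.$$

The proof replaces each edge of a graph by a tube. Let $N$ be the largest power of two not exceeding $e^{d/10^5}$.

**Lemma 4.** *For sufficiently large $d$, each $G\in\mathcal G(N,\gamma_0)$ can be assigned continuous probability densities $f_v$ on $K$, one for each vertex, with two properties.*

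1. *The density $f_G=N^{-1}\sum_vf_v$ belongs to $\mathcal F_d$.*
2. *Given any line, $22$ queries to $G$ produce a list of at most $154$ vertices and determine their densities within distance $1$ of the line. All other $f_v$ vanish there.*

*Proof.* Fix unit vectors $e_j$, $j\in[N^2]$, with $|\langle e_i,e_j\rangle|\le1/100$ for $i\ne j$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. Put $R=20\sqrt d$, $p_1=0$, and $p_j=Re_j$ for $j\ge2$.

Let $g$ be the standard Gaussian density conditioned on $K$. Define the probability density

$$\psi(x)\propto e^{-\|x\|^2/2}\,\eta(\|x\|^2/d)^d,\qquad \eta(s)=\big(1-(s-2)_+^3\big)_+ .$$

It is $C^2$ and supported in the ball of radius $\sqrt{3d}$. The cutoff equals $1$ on a set of Gaussian measure at least $1/2$, so $\psi\le2g$. For neighbors $v,w$ put

$$f_{vw}(x)=\int_0^1\psi\big(x-(1-s)p_v-sp_w\big)\,ds .$$

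Its support lies in $K$ when $d$ is large. Finally, define

$$f_v=\frac16\sum_{w\sim v}f_{vw}\quad(v\ne1),\qquad f_1=\frac g2+\frac1{12}\sum_{w\sim1}f_{1w}.$$

*Queries.* Let $\Pi$ be the orthogonal projection onto a two-dimensional linear subspace containing the given line. Suppose $f_{vw}$ is nonzero somewhere within distance $1$ of the line, and $v,w\ne1$. Then some point $x$ of the line is within $R/10$ of the segment $[p_v,p_w]$. After exchanging $v$ and $w$ if necessary, we have $\langle x,e_v\rangle\ge0.39R$ and $\|x\|\le1.1R$. Hence $\|\Pi e_v\|>1/3$.

If $m$ names satisfy this last inequality, their Gram matrix has norm at most $1+m/100$. Therefore $m/9\le2(1+m/100)$, and $m\le21$. These names depend only on the line. Querying them and the root reveals every relevant edge with its multiplicity, and involves at most $22\cdot7=154$ vertices. This proves the second property.

*Smoothness.* We can write

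$$f_G=\frac g{2N}\,Q,\qquad Q(x)=1+\int\omega_p(x)^d\,\nu(dp),$$

where $\nu$ is a probability measure on the union of the segments and

$$\omega_p(x)=\beta\exp\Big(\frac{\langle p,x\rangle-\|p\|^2/2}{d}\Big)\,\eta\Big(\frac{\|x-p\|^2}{d}\Big),\qquad\beta^d\le4N .$$

On $\{\omega_p>0\}$, both $\|x\|$ and $\|p\|$ are at most $22\sqrt d$. There $\|\nabla\omega_p\|\le C/\sqrt d$ and $\|\nabla^2\omega_p\|_{\mathrm{op}}\le C/d$. Since $\omega^{d-1}$ and $\omega^{d-2}$ are at most $1+\omega^d$, we obtain $\|\nabla Q\|\le C\sqrt d\,Q$ and $\|\nabla^2Q\|_{\mathrm{op}}\le Cd\,Q$. Thus $\|\nabla\log f_G\|\le Cd^{3/2}$ and $\|\nabla^2\log f_G\|_{\mathrm{op}}\le Cd$.

*Poincaré inequality.* Both $g$ and $\psi$ are $e^{-\|x\|^2/2}$ times a log-concave function. By the Bakry–Émery criterion they satisfy $\operatorname{Var}(u)\le\mathbb E\|\nabla u\|^2$ and $\operatorname{Ent}(u^2)\le2\mathbb E\|\nabla u\|^2$ [Bakry et al., 2014, Chapters 4 and 5].

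Fix a Lipschitz function $u$ and put

$$I=\int\|\nabla u\|^2f_G,\qquad I_{vw}=\int\|\nabla u\|^2f_{vw},\qquad m(p)=\int u(x+p)\psi(x)\,dx .$$

The average of $I_{vw}$ over the $6N$ directed edges is at most $2I$. Differentiating $m$ along a segment and applying Jensen's inequality gives

$$(m(p)-m(p_v))^2\le4R^2I_{vw}\qquad(p\in[p_v,p_w]). \tag{12}$$

With the Poincaré inequality for $\psi$, this yields $\int(u-m(p_v))^2f_{vw}\le(1+4R^2)I_{vw}$. Since $\psi\le2g$, we also have

$$\int(u-m(0))^2g\le3\operatorname{Var}_g(u)\le3\int\|\nabla u\|^2g .$$

Summing over the components gives $N^{-1}\sum_v\int(u-m(p_v))^2f_v\le Cd\,I$. By (1) and (12), the variance of $m(p_v)$ for a uniform vertex $v$ is also at most $Cd\,I$. Therefore

$$\operatorname{Var}_{f_G}(u)\le Cd\,I. \tag{13}$$

*Log-Sobolev inequality.* Each $f_{vw}$ is the image of $\psi\otimes\mathrm{Unif}[0,1]$ under a $C\sqrt d$-Lipschitz map, so its log-Sobolev constant is at most $Cd$. The density $f_G$ is a mixture of these densities and $g$, with all weights at least $1/(12N)$. Splitting the entropy into its parts within and between components gives

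$$\operatorname{Ent}_{f_G}(u^2)\le Cd\,I+\log(12N)\int u^2f_G .$$

Apply this to $u-\mathbb Eu$ and use Rothaus' inequality $\operatorname{Ent}(u^2)\le\operatorname{Ent}((u-\mathbb Eu)^2)+2\operatorname{Var}(u)$ [Bakry et al., 2014, Section 5.1]. With (13), we get $\operatorname{Ent}_{f_G}(u^2)\le Cd^2I$. Hence $f_G\in\mathcal F_d$ for large $d$. □

*Proof of Theorem 3.* For (b), run the algorithm on $f_G$, answering its queries by Lemma 4. Given its output $x$, return the vertex $v$ with probability $f_v(x)/(Nf_G(x))$. This rule sends $f_G$ to the uniform measure on vertices. We obtain a graph sampler with $W=1$, at most $22(\tau+1)$ queries, and bias at most twice the total variation error. Apply Theorem 1 with $\gamma=\gamma_0$, $V=1$ and $T=CM$. Since $N\ge\frac12e^{d/10^5}$, its threshold $t$ exceeds $22(e^{cd}+1)$ when $c$ is small and $d$ is large. This proves (b).

For (a), we turn the estimator into a weighted sampler. Draw independent uniform signs $s_j$ for all names, and run the estimator on $f_G$ with the integrand

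$$\varphi_s(x)=\frac{\sum_vs_vf_v(x)}{Nf_G(x)}.$$

This function is continuous, is bounded by $1$, and has integral $N^{-1}\sum_vs_v$ against $f_G$. By Lemma 4, the run uses at most $22\tau$ graph queries and reads the signs of a set $S$ of at most $154\tau$ vertices. Choose $X$ uniformly from $S$ and return

$$W=Y\,|S|\,s_X .$$

If $S$ is empty, return the root with $W=0$.

On the event $v\notin S$, flipping $s_v$ does not change the run. So $\mathbb E[Ys_v1_{v\notin S}]=0$, and for each vertex $v$,

$$\mathbb E[W1_{X=v}]=\mathbb E[Ys_v1_{v\in S}]=\mathbb E[Ys_v]=\mathbb E\Big[s_v\cdot\frac1N\sum_ws_w\Big]=\frac1N .$$

The weighted sampler therefore has bias zero, and Hölder's inequality gives

$$\|W\|_{3/2}\le154\,\|Y\|_2\|\tau\|_6\le154M^2.$$

Apply Theorem 1 with $\gamma=\gamma_0$, $V=154M^2$ and $T=CM$. Its threshold is of order $\sqrt N\,M^{-15/2}$, which exceeds $22e^{cd}$ for small $c$ and large $d$. Thus some $G$ has $\mathbb P(\tau>e^{cd})\ge\exp(-CM^9)$ on average over $s$, and hence for some $s$. □

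### 3.1 Polynomial cost with high probability

We next check that $\mathcal F_d$ is easy for Markov chain Monte Carlo and that the hypotheses of Theorem 3 can be met with polynomial $M$.

**Proposition 5.** *For sufficiently large $d$ and each $\varepsilon\in(0,1/2)$, there is a perfect sampler for $\mathcal F_d$ that uses only point evaluations and satisfies*

$$\|\tau\|_6\le d^C\log(1/\varepsilon),\qquad\mathbb P\big(\tau>d^C\log^2(1/\varepsilon)\big)\le\varepsilon .$$

*Stopping it after $d^C\log^2(1/\varepsilon)$ queries gives total variation error at most $\varepsilon$.*

*Proof.* Divide $K$ into $n_0=(2d^4)^d$ cubic cells of side $h=d^{-3}$, and let $w_j$ be the value of $f$ at the center of cell $j$. For large $d$, the density changes by a factor of at most $2$ over distances up to $3h\sqrt d$. For a function $u$ on the cells, put

$$\mathcal D(u)=h^d\sum_{j\sim j'}\min(w_j,w_{j'})(u(j)-u(j'))^2,$$

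summing over pairs of cells that share a face.

Regard $u$ as a step function and extend it by reflection in the faces of $K$. Let $\bar u(x)=\mathbb Eu(x+h\xi)$, with $\xi$ uniform on $[-\frac12,\frac12]^d$. Then $h\,\partial_i\bar u(x)$ is an average of increments of $u$ in direction $i$. Changing one coordinate at a time writes $u(x+h\xi)-u(x)$ as a sum of $d$ increments. These reflected random shifts preserve Lebesgue measure on $K$, so Jensen's inequality gives

$$\int\|\nabla\bar u\|^2f\le Ch^{-2}\mathcal D(u),\qquad\int(u-\bar u)^2f\le Cd\,\mathcal D(u).$$

The log-Sobolev inequality implies $\operatorname{Var}_\mu(\bar u)\le d^3\int\|\nabla\bar u\|^2f$. Hence $\operatorname{Var}_\mu(u)\le Cd^9\mathcal D(u)$. The lazy nearest-neighbor Metropolis chain for the weights $w_j$ therefore has gap at least $cd^{-10}$. Its smallest stationary mass is at least $e^{-d^4}$.

Sample a cell $j$ exactly by (11), with $\delta=\varepsilon n_0^{-6}/8$ and $k\le Cd^{10}(d^4+\log(1/\varepsilon))$. Draw $x$ uniformly from that cell and accept it with probability $f(x)/(2w_j)\in[\frac14,1]$. Repeat until acceptance. The output has law $\mu$.

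A round costs $O(k)$ queries, except that with probability at most $\delta$ it costs $n_0+1$. Its cost thus has $L^6$ norm $O(k)$. Round $i$ is reached with probability at most $(3/4)^{i-1}$, independently of its cost, so $\|\tau\|_6=O(k)$. With probability at least $1-\varepsilon$ there are $O(\log(1/\varepsilon))$ rounds and none is expensive. □

The sampler in Proposition 5 depends on $\varepsilon$. Corollary 6 below shows that no single perfect sampler satisfies its tail bound for all $\varepsilon$.

## 4 Consequences for Monte Carlo methods

### 4.1 Fixed budgets, light tails and flows

**Corollary 6.** *For each $\alpha>0$ there is $c_\alpha>0$ such that the following holds for all sufficiently large $d$. Suppose an estimator $Y$ of $\int\varphi\,d\mu$ is unbiased for all $f\in\mathcal F_d$ and all continuous $|\varphi|\le1$, and always satisfies*

$$\|Y\|_2\le M,\qquad\mathbb P(\tau>s)\le2\exp\big(-(s/M)^\alpha\big)\quad(s>0).$$

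*Then $M\ge e^{c_\alpha d}$. The same conclusion holds for a perfect sampler with this tail bound. In particular, replacing the tail bound by a fixed budget $\tau\le M$ forces $M\ge e^{cd}$.*

*Proof.* The tail bound gives $\|\tau\|_6\le C_\alpha M$ with $C_\alpha\ge1$. Put $M'=\max(d,C_\alpha M)$. Either $M'>e^{cd}$, or Theorem 3(a) gives

$$\exp(-CM'^9)\le2\exp\big(-(e^{cd}/M')^\alpha\big).$$

In both cases $M'$, and hence $M$, is exponential in $d$. For perfect samplers use Theorem 3(b). A fixed budget $M$ satisfies the tail bound with $\alpha=1$ and scale $2M$. □

For example, one Euler step of the scheme of Brown and Rosenthal [2025] uses integrals along $d$ coordinate lines, and so costs $d$ queries. More generally, suppose a method defines a diffeomorphism $\widehat T$ of $K$ for every $f\in\mathcal F_d$, and computes $\widehat T(\xi)$ and its Jacobian with $n$ queries. If $\xi$ has a known positive density $g$, the discretization bias is removed by the weight

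$$W=\frac{f(\widehat T(\xi))\,|\det\nabla\widehat T(\xi)|}{g(\xi)}.$$

Corollary 6, applied to $W\varphi(\widehat T(\xi))$, shows that $n$ or $\sup_f\mathbb EW^2$ is exponential in $d$. This holds for every vector field, interpolation and order of discretization.

The diffeomorphism property is a real assumption here, because the coordinatewise field of that article need not be tangent to the boundary. On the unit square with $g=1$ and $f=\frac12+x_2$, its first component is proportional to $x_1(\frac12-x_2)$. Our theorems do not use any property of that field.

### 4.2 Samplers that may report failure

Following Jerrum et al. [1986], call an algorithm a *generator with budget $M$* if it makes at most $M$ queries, reports failure with probability at most $1/2$, and has exactly the target law conditionally on success. A perfect sampler whose output is independent of its cost becomes a generator when it is stopped at twice a bound on its mean cost.

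**Corollary 7.** *For sufficiently large $d$, every generator for $\mathcal F_d$ has budget at least $e^{cd}$. For sufficiently large powers of two $N$, every generator for $\mathcal G(N,\gamma_0)$ has budget at least $cN^{1/5}$.*

*Proof.* Repeating a generator until it succeeds gives a perfect sampler with $\mathbb E\tau\le2M$ and $\mathbb P(\tau>s)\le2^{1-s/M}$. The first claim follows from Corollary 6.

For the second, put $T=2M+\gamma_0^{-1}\log N$ and $t=c\sqrt{N/T}$. If $t<1$, then $T>c^2N$. Otherwise Theorem 1 gives $2^{1-t/M}\ge e^{-CT}$, so $\sqrt{N/T}\le CT^2$. In both cases $T\ge cN^{1/5}$, and the claim follows. □

On $\mathcal G(N,\gamma_0)$, names have $O(\log N)$ bits and the lazy walk reaches accuracy $\varepsilon$ in $O(\log(N/\varepsilon))$ steps. So no black-box reduction turns fully polynomial approximate samplers into polynomial-time generators. This remains true when the approximate sampler is a reversible chain with computable transition probabilities and the number of states is given.

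## 5 Conclusion

Rapid mixing makes the bias of Monte Carlo decay geometrically, but it does not supply a way to remove that bias within a predictable budget. For smooth log-Sobolev densities this holds even with the exact normalizing constant and with integrals along lines. Polynomial expected cost is achievable, at the price of a small probability of exponentially many queries. For random walks on graphs, that probability is determined up to a constant in the exponent. A general method that is unbiased and has polynomial variance and a fixed polynomial budget must therefore use structure beyond smoothness and isoperimetry.

Three questions remain. The long computation costs between $\sqrt{N/T}$ and $N$ queries on graphs, and we have not located it within this range. Our densities have polynomial condition number, and we do not know whether a superpolynomial separation holds when it is bounded. Finally, it would be interesting to find an explicit family of targets for which the separation follows from a standard computational assumption.

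## References

E. Abbe, A. S. Bandeira, A. Bracher, and A. Singer. Decoding binary node labels from censored edge measurements: Phase transition and efficient recovery. *IEEE Transactions on Network Science and Engineering*, 1(1):10–22, 2014.

S. Asmussen, P. W. Glynn, and H. Thorisson. Stationarity detection in the initial transient problem. *ACM Transactions on Modeling and Computer Simulation*, 2(2):130–157, 1992.

D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf. Quantum lower bounds by polynomials. *Journal of the ACM*, 48(4):778–797, 2001.

Y. Bilu and N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 26(5):495–519, 2006.

P. Borwein, T. Erdélyi, and G. Kós. Littlewood-type problems on [0,1]. *Proceedings of the London Mathematical Society*, 79(1):22–46, 1999.

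A. Brown and J. S. Rosenthal. Monte Carlo with approximate solutions to Dacorogna–Moser flows. Preprint, May 2025.

B. Dacorogna and J. Moser. On a partial differential equation involving the Jacobian determinant. *Annales de l'Institut Henri Poincaré C*, 7(1):1–26, 1990.

L. Devroye. The acceptance-complement method revisited. arXiv:2607.21275, 2026.

W. Feng, H. Guo, and Y. Yin. Perfect sampling from spatial mixing. *Random Structures & Algorithms*, 2022. arXiv:1907.06033.

J. A. Fill. An interruptible algorithm for perfect sampling via Markov chains. *Annals of Applied Probability*, 8(1):131–162, 1998.

P. W. Glynn and C.-H. Rhee. Exact estimation for Markov chain equilibrium expectations. *Journal of Applied Probability*, 51A:377–389, 2014.

A. Göbel, J. Liu, P. Manurangsi, and M. Pappik. Perfect sampling from rapidly mixing Markov chains. arXiv:2410.00882, 2024.

O. Goldreich and D. Ron. Property testing in bounded degree graphs. *Algorithmica*, 32(2):302–343, 2002.

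S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the American Mathematical Society*, 43(4):439–561, 2006.

P. E. Jacob, J. O'Leary, and Y. F. Atchadé. Unbiased Markov chain Monte Carlo methods with couplings. *Journal of the Royal Statistical Society B*, 82(3):543–600, 2020.

M. R. Jerrum, L. G. Valiant, and V. V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 43:169–188, 1986.

D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*. American Mathematical Society, second edition, 2017.

L. Lovász and P. Winkler. Exact mixing in an unknown Markov chain. *Electronic Journal of Combinatorics*, 2:R15, 1995.

Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 15(1A):93–115, 2005.

R. M. Neal. Annealed importance sampling. *Statistics and Computing*, 11:125–139, 2001.

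J. G. Propp and D. B. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures & Algorithms*, 9:223–252, 1996.

A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. In *Proceedings of FOCS*, 2016.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4):389–434, 2012.

H. Zhou and T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813, 2026.
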